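\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{\bf A short proof of unbiasedness for the principal support matrix machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Lee (2023) says that population minimizers of the principal support matrix machine (PSMM) belong to the central subspace. We prove it with one orthogonality computation, using neither Jensen's inequality nor a variance decomposition nor a separate strictness argument. We make explicit the nondegeneracy conditions that the original proof uses tacitly, and show that the statement is false without them. The same computation covers tensors. Applied to a sample, it places the fitted directions within $O_p(n^{-1/2})$ of the central subspace for matrix normal predictors, with no Hessian condition.
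\end{abstract}

\section{Introduction}

When a predictor is a matrix, its rows and columns usually have different meanings, such as electrodes and time points in an EEG recording. Matrix sufficient dimension reduction respects this by compressing the two sides separately. For a predictor $X\in\R^{d_1\times d_2}$ and a real response $Y$, call $U\in\R^{d_1\times r_1}$ and $V\in\R^{d_2\times r_2}$ a \emph{reducing pair} if
\begin{equation}\label{eq:sdr}
Y\indep X\mid W,\qquad\text{where } W=U^TXV.
\end{equation}

\begin{defn}[Central subspace; Li, Kim and Altman, 2010; Lee, 2023]
The central subspace $S_{Y|X}$ is the intersection of $\spn(U)\times\spn(V)$ over all reducing pairs. A reducing pair is \emph{central} if $\spn(U)\times\spn(V)=S_{Y|X}$.
\end{defn}

Lee (2023) introduced the PSMM, which estimates $S_{Y|X}$ by fitting rank-one classifiers to slices of the response. The method rests on Theorem~1 of that paper: under a bilinearity condition, the population classifier lies in $S_{Y|X}$. Our purpose is to give a simpler proof of this theorem.

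\subsection{Related works and our contribution}

\paragraph{Proofs by Jensen's inequality}
The idea of comparing a score with its conditional mean given the reduced predictor goes back at least to Li and Duan (1989), and we use the same comparison. Li, Artemiou and Li (2011) brought it to support vector machines. The usual proof, found in Lee (2023) and, for another loss, in Soale and Dong (2022), bounds the two terms of the objective separately. Lee uses conditional Jensen for the loss and the law of total variance for the penalty, and then argues that the second bound is strict outside the central subspace. We replace these three steps by the single line \eqref{eq:gap} below. Its only inequality is the supporting-line inequality of the hinge. That inequality is standard, and supporting lines also underlie Jensen's inequality. The saving comes from using it directly, so that one orthogonality relation handles the loss, the penalty and strictness together.

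\paragraph{Proofs by differentiation}
Chang, Park and Yan (2026), in the tradition of Ruud (1983), treat the vector support vector machine by showing that the gradient vanishes at a minimizer restricted to the true direction. Their cancellation is of the same kind as ours. Their argument also needs a density, a positive definite Hessian and convexity in the parameters, and the PSMM objective is not convex. We need none of these.

\paragraph{Sample-level analysis}
Genzel and Stollenwerk (2018) expand the empirical hinge loss to first order in one-bit compressed sensing and bound the resulting multiplier process. We use this device in Section~\ref{sec:sample}, expanding around the projection of the estimator instead of a fixed target. This partly answers the consistency question raised in Section~6 of Lee (2023).

\subsection{Notation and organization}
We write $a_+=\max(a,0)$, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\|\cdot\|$ for the Euclidean or operator norm, and $e_j$ for the coordinate vectors. Predictors have finite second moments, as the objective requires.

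Section~\ref{sec:pop} contains the theorem and its whole proof, and depends on no other section's results. Sections~\ref{sec:sample} and~\ref{sec:tensor} reuse the argument for samples and tensors. Section~\ref{sec:ex} shows that the hypotheses cannot be dropped, and Section~\ref{sec:disc} concludes.

\section{Unbiasedness at the population level}\label{sec:pop}

Fix $\lambda>0$ and disjoint Borel sets $A_1,A_2$, and put $\tilde Y=\one\{Y\in A_1\}-\one\{Y\in A_2\}$. The PSMM minimizes
\[
L(u,v,t)=\Var(u^TXv)+\lambda\,\E\bigl\{1-\tilde Y\bigl(u^T(X-\E X)v-t\bigr)\bigr\}_+
\]
over $\R^{d_1}\times\R^{d_2}\times\R$. We call $u^T(X-\E X)v$ the \emph{score} of $(u,v)$.

Lee assumes that $\E(X\mid W)$ is a bilinear function of $W$. We need only the consequence that Lee's proof uses: for each $(u,v)$ there is $(\bar u,\bar v)\in\spn(U)\times\spn(V)$ with
\begin{equation}\label{eq:bil}
\E\bigl[u^T(X-\E X)v\mid W\bigr]=\bar u^T(X-\E X)\bar v .
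\end{equation}
Indeed, if $\E(X\mid W)=AWB^T+C$, take $\bar u=UA^Tu$ and $\bar v=VB^Tv$.

\begin{thm}\label{thm:main}
Assume \eqref{eq:sdr} and \eqref{eq:bil}, and let $(u,v,t)$ minimize $L$.
\begin{enumerate}
\item[(a)] The pairs $(u,v)$ and $(\bar u,\bar v)\in\spn(U)\times\spn(V)$ have the same score almost surely.
\item[(b)] If $\Var(\vect X)$ is nonsingular, then $uv^T=\bar u\bar v^T$. If also $uv^T\ne0$, then $(u,v)\in\spn(U)\times\spn(V)$. For a central pair this says $(u,v)\in S_{Y|X}$.
\end{enumerate}
\end{thm}

\begin{proof}
For real $a$ and $b$,
\begin{equation}\label{eq:hinge}
(a+b)_+\ \ge\ a_++b\,\one\{a>0\},
\end{equation}
because the right side is either $a+b$ or $0$.

Let $S$ be the score of $(\bar u,\bar v)$ and $S+R$ the score of $(u,v)$. By \eqref{eq:sdr} and \eqref{eq:bil}, $\E(R\mid W,Y)=\E(R\mid W)=0$. So $R$ is orthogonal to $S$ and to $G=\tilde Y\one\{\tilde Y(S-t)<1\}$, which are square-integrable functions of $(W,Y)$. Taking $a=1-\tilde Y(S-t)$ and $b=-\tilde YR$ in \eqref{eq:hinge} gives
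\begin{equation}\label{eq:gap}
L(u,v,t)-L(\bar u,\bar v,t)\ \ge\ \E\bigl[R^2+(2S-\lambda G)R\bigr]\ =\ \E R^2 .
\end{equation}
At a minimizer the left side is at most zero, so $R=0$ almost surely. This is (a).

Since $R=\langle uv^T-\bar u\bar v^T,\,X-\E X\rangle$, a nonsingular covariance forces $uv^T=\bar u\bar v^T$. If this matrix is nonzero, its column and row spaces show that $u$ is a multiple of $\bar u$ and $v$ is a multiple of $\bar v$.
\end{proof}

Theorem~\ref{thm:main} loses nothing that Lee's argument establishes. Lee states the conclusion $(u,v)\in S_{Y|X}$ without the provisos of (b). The proof there asserts that $\Var(u^TXv\mid W)>0$ whenever $(u,v)\notin S_{Y|X}$. Part (a), which has no provisos, shows that this conditional variance vanishes at a minimizer, so it gives Lee's conclusion whenever the assertion holds. Part (b) gives explicit conditions instead: a nonzero minimizer, a nonsingular covariance and a central pair. Section~\ref{sec:ex} shows that the conclusion can fail if any one of the three is omitted.

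If \eqref{eq:bil} is assumed for every reducing pair, a central pair need not exist, since we may intersect the conclusions of (b). Note also that \eqref{eq:gap} holds for every $(u,v,t)$, minimizer or not.

\section{The same argument at the sample level}\label{sec:sample}

Inequality \eqref{eq:hinge} holds for each observation, so the proof also applies to data. We take the sampling model of Lee (2023). The pairs $(X_i,Y_i)$ are i.i.d.\ copies of $(X,Y)$, and $X$ is matrix normal with positive definite row and column covariances $\Sigma_r,\Sigma_c$. The dimensions and $\lambda$ are fixed. For a cut point $q$, let $\tilde Y_i=\one\{Y_i>q\}-\one\{Y_i\le q\}$ and
\[
L_n(u,v,t)=(u^T\hat\Sigma_ru)(v^T\hat\Sigma_cv)+\frac\lambda n\sum_{i=1}^n\bigl\{1-\tilde Y_i\bigl(u^T(X_i-\bar X)v-t\bigr)\bigr\}_+ ,
\]
where $\bar X$ is the sample mean and $\hat\Sigma_r,\hat\Sigma_c$ are symmetric estimates of $\Sigma_r,\Sigma_c$. Call $(u,v,t)$ a \emph{blockwise minimizer} if $(u,t)$ is optimal given $v$ and $(v,t)$ is optimal given $u$. This covers both global minimizers and fixed points of Lee's alternating algorithm.

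We use one standard fact, a case of the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems~2.6.7 and~2.14.1). If $(\xi_i,T_i)\in\R\times\R^m$ are i.i.d.\ and $\E\xi_1^2<\infty$, then
\begin{equation}\label{eq:vc}
\sup_C\Bigl|\frac1n\sum_{i=1}^n\xi_i\one\{T_i\in C\}-\E\bigl[\xi_1\one\{T_1\in C\}\bigr]\Bigr|=O_p(n^{-1/2}).
\end{equation}
Here $C$ ranges over the sets defined by two affine inequalities, strict or not.

\begin{thm}\label{thm:sample}
Let $(U,V)$ be a reducing pair, and suppose that $\|\hat\Sigma_r-\Sigma_r\|+\|\hat\Sigma_c-\Sigma_c\|=O_p(n^{-1/2})$. Then, uniformly over $q$ and over all blockwise minimizers,
\[
\|v\|\dist(u,\spn(U))+\|u\|\dist(v,\spn(V))=O_p(n^{-1/2}).
\]
\end{thm}

\begin{proof}
Replace $X$ by $\Sigma_r^{-1/2}(X-\E X)\Sigma_c^{-1/2}$, and transform the parameters, the reducing pair and the covariance estimates accordingly. This preserves $L_n$ and changes norms by bounded factors. So we may assume that $X$ has independent standard normal entries.

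Let $P$ be the orthogonal projection onto $\spn(U)$, and put $w=(I-P)u$ and $N_i=(I-P)X_i$. Since $W$ is a function of $PX$, \eqref{eq:sdr} gives $Y\indep X\mid PX$. Also $N_i$ is centered and independent of $PX_i$. Hence $\E(N_i\mid PX_i,Y_i)=0$. Set $S_i=(Pu)^T(X_i-\bar X)v$ and
\[
G_i=\tilde Y_i\one\{\tilde Y_i(S_i-t)<1\}=\one\{Y_i>q,\ S_i<t+1\}-\one\{Y_i\le q,\ S_i>t-1\}.
\]
Apply \eqref{eq:vc} to each entry of $N_i$, with $T_i=(PX_i,Y_i)$. Together with $\bar N=O_p(n^{-1/2})$, this shows that
\[
\Delta=\frac1n\sum_{i=1}^nG_i(N_i-\bar N)=O_p(n^{-1/2})\quad\text{uniformly in }(q,u,v,t).
\]
At a blockwise minimizer, \eqref{eq:hinge} and $w^TPu=0$ give the sample version of \eqref{eq:gap}:
\begin{align*}
0&\ge L_n(u,v,t)-L_n(Pu,v,t)\\
&\ge(v^T\hat\Sigma_cv)\bigl\{w^T\hat\Sigma_rw+2w^T(\hat\Sigma_r-I)Pu\bigr\}-\lambda\,w^T\Delta v .
\end{align*}
With probability tending to one, all eigenvalues of $\hat\Sigma_r$ and $\hat\Sigma_c$ lie in $[1/2,2]$. On this event, $L_n(u,v,t)\le L_n(0,v,0)=\lambda$ implies $\|u\|\|v\|\le2\sqrt\lambda$. The last display then yields
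\[
\tfrac14\|w\|^2\|v\|^2\le\|w\|\|v\|\bigl(8\sqrt\lambda\,\|\hat\Sigma_r-I\|+\lambda\|\Delta\|\bigr).
\]
So $\|w\|\|v\|=O_p(n^{-1/2})$ uniformly. Transposing $X$ bounds the other term.
\end{proof}

\section{Extension to higher order tensors}\label{sec:tensor}

Let $\mathcal X\in\R^{d_1\times\cdots\times d_K}$ and $U_k\in\R^{d_k\times r_k}$, and put $W=\mathcal X\times_1U_1^T\cdots\times_KU_K^T$. The score of $u=(u_1,\dots,u_K)$ is $Z_u=\langle u_1\otimes\cdots\otimes u_K,\mathcal X-\E\mathcal X\rangle$, and the objective is
\[
L(u,t)=\E Z_u^2+\lambda\,\E\{1-\tilde Y(Z_u-t)\}_+ .
\]
Multilinearity means that for each $u$ there is $\bar u\in\prod_k\spn(U_k)$ with $\E(Z_u\mid W)=Z_{\bar u}$. The next result is Theorem~3 of Lee (2023), with the same provisos made explicit.

\begin{thm}
Assume $Y\indep\mathcal X\mid W$ and multilinearity, and let $(u,t)$ minimize $L$. Then $Z_u=Z_{\bar u}$ almost surely. If $\Var(\vect\mathcal X)$ is nonsingular and no $u_k$ is zero, then $u_k\in\spn(U_k)$ for every $k$.
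\end{thm}

\begin{proof}
With $S=Z_{\bar u}$ and $R=Z_u-Z_{\bar u}$ we again have $\E(R\mid W,Y)=0$. Thus \eqref{eq:gap} holds and gives $R=0$. A nonsingular covariance forces $u_1\otimes\cdots\otimes u_K=\bar u_1\otimes\cdots\otimes\bar u_K$. A nonzero mode-$k$ fiber of this tensor is a multiple of both $u_k$ and $\bar u_k$.
\end{proof}

\section{Examples}\label{sec:ex}

Each example violates exactly one of the three provisos in Theorem~\ref{thm:main}(b) and has a minimizer outside $S_{Y|X}$. Throughout, $\lambda=1$, $X$ is centered Gaussian, and $\tilde Y=\pm1$ with equal probabilities. Since $1-x\le(1-x)_+\le(1-x/2)^2$, the score $Z=u^TXv$ satisfies
\begin{equation}\label{eq:bounds}
L(u,v,t)\ge1+\E Z^2-\E(\tilde YZ),\qquad L(u,v,0)\le1+\tfrac54\E Z^2-\E(\tilde YZ).
\end{equation}

We identify central pairs as follows. In each example $Y$ is a function of $X$, so it is almost surely a function of $U'^TXV'$ for any reducing pair $(U',V')$. Suppose that $Y$ determines $\langle B,X\rangle$ up to sign. The conditional law of $\langle B,X\rangle$ given $U'^TXV'$ is then a normal law on at most two points, hence a point mass. Since Gaussian conditional means are linear,
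\begin{equation}\label{eq:id}
\langle B,X\rangle=\langle U'CV'^T,X\rangle\quad\text{almost surely, for some matrix }C.
\end{equation}

\begin{ex}[Zero minimizer]
Let $X\in\R^{2\times2}$ have independent standard normal entries, and split $Y=X_{11}^2$ at its median. The pair $U=V=e_1$ satisfies \eqref{eq:bil} and is central by \eqref{eq:id}. By symmetry $\E(\tilde YZ)=0$, so \eqref{eq:bounds} gives $L\ge1=L(0,e_2,0)$. Thus $(0,e_2,0)$ is a minimizer, although $e_2\notin\spn(V)$.
\end{ex}

\begin{ex}[Singular covariance]
Let $J=e_1e_3^T+e_3e_1^T+e_3e_3^T$, and let $X\in\R^{3\times3}$ be standard Gaussian on the hyperplane $\langle J,X\rangle=0$. Take $U=V=(e_1,e_2)$. The block $W$ is independent of the other entries, so \eqref{eq:bil} holds. Let $Y=\sign(X_{11})\varphi(W)$ with $\varphi$ a positive Borel injection, and let $\tilde Y=\sign Y$.

For any reducing pair and $i,j\le2$, \eqref{eq:id} shows that some matrix $e_ie_j^T+c_{ij}J$ has the form $U'CV'^T$. The second columns and second rows of these matrices put $e_1$ and $e_2$ in both $\spn(U')$ and $\spn(V')$. So $(U,V)$ is central.

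Now apply \eqref{eq:gap} with response $\tilde Y=\sign X_{11}$ and reducing pair $(e_1,e_1)$. It gives $\inf L=\inf_{c,t}L(ce_1,e_1,t)$. This infimum is attained by continuity and coercivity, at a point with $c\ne0$ by \eqref{eq:bounds}. The pair $(c(e_1+e_3),e_1+e_3)$ has the same score $cX_{11}$. It therefore also minimizes $L$, and it lies outside $S_{Y|X}$.
\end{ex}

\begin{ex}[Noncentral pair]
Let $X\in\R^{4\times4}$ have independent standard normal entries apart from $X_{33}$. Put
\[
Y=(X_{11}+X_{22})/\sqrt2,\qquad X_{33}=0.9\,Y+\varepsilon,\qquad\tilde Y=\sign Y,
\]
where $\varepsilon\sim N(0,0.19)$ is independent of the other entries. The covariance is nonsingular, and $U=V=(e_1,e_2,e_3)$ satisfies \eqref{eq:sdr} and \eqref{eq:bil}. By \eqref{eq:id}, $S_{Y|X}=\spn(e_1,e_2)\times\spn(e_1,e_2)$.

With $\kappa=\E|Y|$, normality gives $\E(\tilde YZ)=\kappa\Cov(Y,Z)$. For $(u,v)\in S_{Y|X}$ and $\sigma=\|u\|\|v\|$, we have $\E Z^2=\sigma^2$ and $\Cov(Y,Z)=u^Tv/\sqrt2\le\sigma/\sqrt2$. Hence \eqref{eq:bounds} gives
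\[
L(u,v,t)\ge1-\kappa^2/8>1-0.162\,\kappa^2\ge L(0.36\,\kappa e_3,e_3,0).
\]
Minimizers exist, because $L$ is continuous and coercive in $(uv^T,t)$ and the matrices of rank at most one form a closed set. They have $L<1$, so $uv^T\neq0$, and none lies in $S_{Y|X}$.

In this example $\E(X\mid W)$ is linear in $\vect W$ for the central pair. So the example also shows that bilinearity cannot be relaxed to linearity.
\end{ex}

\section{Conclusion and discussion}\label{sec:disc}

Unbiasedness of the PSMM reduces to \eqref{eq:gap}: removing the part of a score that the reduced predictor does not explain lowers the objective by at least the variance of that part. The rank-one structure enters only to keep the new score admissible and to recover its factors.

Theorem~\ref{thm:sample} is a sample counterpart of unbiasedness and is one-sided in the same way. It bounds the components of the fitted directions outside the central subspace. It does not show that the directions from different slices span that subspace, and Example~1 shows that a slice may carry no direction at all. Consistency for the whole subspace and its dimension needs a further coverage condition, which we have not studied.

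\end{document}
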